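# The implicit regularizer of label noise connects the dots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanc, Gupta, Valiant and Valiant identified the implicit regularizer of stochastic gradient descent with label noise. For two-layer ReLU networks on one-dimensional data, they showed that it removes unnecessary changes of convexity. This property typically leaves infinitely many interpolants, some of which overfit catastrophically. We determine which one the regularizer selects. With two layers, it is exactly the linear spline through the data, for all labels, on every gap between inputs that passes an explicit test. For uniformly random inputs, the number of gaps that fail is bounded in probability. The selected interpolant therefore has bounded limiting $L_p$ risk on noisy data, whereas the minimum-norm interpolant has diverging risk for $p\ge2$. With three or more layers, the regularizer has the same infimum for every piecewise linear interpolant. Nevertheless, with three layers, breaking this tie by vanishing weight decay selects the linear spline again, with no condition on the spacing of the inputs.

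## 1 Introduction

A wide network can draw infinitely many curves through a finite set of points, and its test error depends on which one training prefers. Noisy training is known to prefer flat minima. Which function does the flattest minimum compute? Is it different from the function of smallest norm, and is it better? Does the answer change with depth?

We study these questions for the regularizer

$$reg(\theta)=\frac1n\sum_{j=1}^n\|\nabla_\theta f_\theta(x_j)\|^2,$$

which Blanc, Gupta, Valiant and Valiant [1] derived for SGD with label noise. Their Theorem 2 concerns two-layer ReLU networks on the line. It says that a local minimizer of $reg$ among interpolants changes convexity as seldom as the data allow. Their experiments resemble linear interpolation, but the theorem permits much more. It allows, for example, two neighboring segments of the data to be extended until they meet in a tall spike. Minimum-norm interpolants have the same convexity property [5], and do form such spikes [7].

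Let $x_1<\dots<x_n$. Call each interval $[x_j,x_{j+1}]$ a *gap*, and let $s$ be the *linear spline*, which interpolates the data and is affine on each gap.

**Theorem 1 (informal).** *For all labels, every two-layer interpolant minimizing $reg$ equals $s$ on each gap that is not unusually wide. For equally spaced inputs in $[-1,1]$, only the first and last gaps are excluded. For uniformly random inputs, only $O(1)$ gaps at the two ends are excluded.*

The authors of [1] suggested that their convexity theorem might extend to deeper networks. Taken literally, it does not (Proposition 5). With three layers, however, a stronger conclusion holds once ties are broken by the size of the weights.

**Theorem 2 (informal).** *As $\lambda\to0$, three-layer interpolants minimizing $reg(\theta)+\lambda\|\theta\|^2$ converge to $s$, however the inputs are spaced. For generic labels, at most three gaps at each end are excluded.*

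Like Theorem 2 of [1], these are statements about the regularizer. We do not prove that SGD reaches its minimizers from a random initialization.

### 1.1 Implications and Interpretations

**Noisy labels: Flatness overfits less than weight decay.** Joshi, Vardi and Srebro [7] study the two-layer interpolant of least norm, biases included. For uniform inputs and pure Gaussian noise, they show that spikes between the data points make its $L_p$ risk diverge in probability for every $p\ge2$. In the same architecture, the flattest interpolant has a finite limiting risk, which we compute in Appendix C.

**Theorem 3.** *Let the inputs be i.i.d. uniform on $[0,1]$ and let $y_j=f^*(x_j)+\xi_j$. Assume that $f^*$ is continuous and that the $\xi_j$ are i.i.d., independent of the inputs, with $\mathbf E|\xi_1|^p<\infty$ for some $p\ge1$. If $f_n$ is any two-layer interpolant minimizing $reg$ over all widths, then*

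$$\int_{x_1}^{x_n}|f_n-f^*|^p\ \longrightarrow\ \mathbf E\int_0^1|(1-u)\xi_1+u\xi_2|^p\,du\qquad\text{in probability.}$$

*For $p=2$ and centered noise, the limit is $\frac23\mathbf{Var}(\xi_1)$.*

The restriction to $[x_1,x_n]$ is necessary, because units that are inactive on all the data cost nothing. If the noise has a density, Theorem 2 gives the same limit for three layers on $[x_4,x_{n-3}]$, with $\lambda\to0$ taken first.

**Smooth activations: The same limit without a convention at the kink.** We follow [1] in taking the derivative of the ReLU at zero to be $0$. The conclusion of Theorem 1 is not an artifact of this choice. It persists for the softplus $\sigma_\nu(z)=\nu\log(1+e^{z/\nu})$, which is smooth, as the dynamical results of [1–3] require. The proof is in Appendix D.

**Proposition 4.** *Suppose that all gaps except the first and last are narrow (Definition 1), and fix a width $m\ge n$. Let $\theta_\nu$ be interpolating two-layer softplus networks whose regularizer is within $o(1)$ of its infimum over such networks as $\nu\to0$. Then $f_{\theta_\nu}\to s$ uniformly on $[x_2,x_{n-1}]$.*

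**Deeper networks: The regularizer alone does not choose a curve.** The next statement, proved in Appendix B.1, explains why Theorem 2 needs a tie-breaker.

**Proposition 5.** *Fix a depth of at least three. Let $F$ be a continuous interpolant with finitely many affine pieces. The infimum of $reg$ over ReLU networks that compute $F$ on $[x_1,x_n]$ does not depend on $F$. If the data are collinear, every such $F$ is computed by a global minimizer.*

Weight decay alone does not select the spline either. Take the inputs $\pm\frac13,\pm\frac23,\pm1$ and the labels $\max(x,0)$. The three-layer interpolant of least norm is $\max(x,0)$ itself, while Theorem 2 gives the chord across the middle gap (Section 3.3).

### 1.2 Future Directions

The main open problem is dynamical. Theorem 1 provides a descent direction whenever one unit is unused. Does SGD on a wide, randomly initialized network keep enough units available in each gap to exploit it?

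We also do not know what vanishing weight decay selects with four or more layers. Our proof uses the monotonicity of the units feeding the last hidden layer, which fails at greater depth. Finally, the perturbation behind Theorem 1 splits a unit into two parallel ones, and so makes sense in any dimension. It would be interesting to know which multivariate interpolants it leaves.

### 1.3 Related Work

Damian, Ma and Lee [2] and Li, Wang and Arora [3] extended the local dynamics of [1] to global ones for smooth models. These results do not identify the ReLU interpolant.

For weight decay on the line, Savarese et al. [4] showed that the cost of a function is the total variation of its slope when biases are free. The spline is then one of typically many minimizers. Hanin [5] described all of them, and read Theorem 2 of [1] as selecting the same set. Theorem 1 shows that the flattest interpolants are far more constrained. Penalizing biases gives a strictly convex cost per kink and favors sparsity [6], which leads to the spikes of [7]. Nakhleh, Shenouda and Nowak [8] obtain the spline from weight decay with several generic outputs, a mechanism that is absent for one output. Williams et al. [9] describe kinks gathering at the data under noiseless gradient descent.

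Mulayoff, Michaeli and Soudry [10] bound a data-weighted variation of the slope by the top Hessian eigenvalue. Qiao et al. [11] and Liang et al. [12] derive risk bounds from such inequalities for stable solutions that do not interpolate. These inequalities do not determine the flattest interpolant. Our Lemma 6 is an exact counterpart for $reg$, obtained by the rescaling argument used in [4].

Wen, Li and Ma [13] construct flattest networks that memorize inputs in convex position. The Cauchy–Schwarz bound (5) below follows theirs, and Proposition 5 is in the spirit of their construction. Selecting a limit by a vanishing penalty is standard in the study of margins [14], and using a spare unit to escape a local minimum appears in [15].

## 2 Formal statement of the characterization

Let $\sigma(z)=\max(z,0)$ and $w_j=1+x_j^2$, and assume $n\ge4$. As in [1], the output includes a trainable affine term $\ell(x)$. Our two- and three-layer networks are

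$$f_\theta(x)=\ell(x)+\langle c,\sigma(ax+b)\rangle,\qquad f_\theta(x)=\ell(x)+\langle c,\sigma(W\sigma(ax+b)+b')\rangle .$$

Deeper networks also have biases in every layer. The parameters of $\ell$ contribute a constant to $reg$, so we work with

$$R(\theta)=n\cdot reg(\theta)-\sum_jw_j .$$

The norm $\|\theta\|$ is Euclidean and omits $\ell$. A two-layer interpolant is *flattest* if it minimizes $R$ over all widths. Such networks exist by Lemma 6. A unit is *unused* if all its parameters are zero.

A gap $[x_j,x_{j+1}]$ of length $\Delta$ has two *sides*, $\{x_1,\dots,x_j\}$ and $\{x_{j+1},\dots,x_n\}$. For a side with $k\ge2$ points, let:

- $x_*$ be the endpoint of the gap that belongs to the side, and $w_*=1+x_*^2$;
- $S$ be the sum of the weights $w_l$ over the side;
- $z\in\mathbb R^k$ be the vector of distances from the points of the side to $x_*$;
- $\psi(\tau)$ be the angle between $z$ and $z+\tau\mathbf 1$.

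**Definition 1.** A gap is *narrow* if each of its sides has at least two points and satisfies

$$\sin^2\psi(\Delta)=\frac{\Delta^2\,(k\|z\|^2-\langle z,\mathbf 1\rangle^2)}{\|z\|^2\,\|z+\Delta\mathbf 1\|^2}<\frac{w_*}{S}.\tag{1}$$

**Theorem 1.** *Consider two-layer networks and arbitrary labels.*

*(a) Suppose an interpolating network has an unused unit and differs from $s$ on a narrow gap. Then an arbitrarily small perturbation preserves its values on the data and strictly decreases $R$. In particular, every flattest interpolant equals $s$ on every narrow gap.*

*(b) For equally spaced inputs in $[-1,1]$, every gap in $[x_2,x_{n-1}]$ is narrow.*

*(c) For i.i.d. uniform inputs on $[0,1]$ and $2\le K\le n/2$, every gap in $[x_K,x_{n+1-K}]$ is narrow with probability at least $1-C_0e^{-c_0\sqrt K}$. The constants $C_0,c_0>0$ are absolute.*

The threshold in (1) is sharp, in the sense given at the end of Appendix A.

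For three layers, call an affine function $\ell$ a *median line* if it minimizes $\sum_j|y_j-\ell(x_j)|$. Let $R_0$ be twice this minimum. For $r\in\mathbb R^n$ and an ordered pair $(j,k)$ with $|j-k|=1$, put

$$\phi_{jk}(x)=\frac{x-x_j}{x_k-x_j},\qquad \Gamma_{jk}=\Big(\sum_l|r_l|\,\sigma(\phi_{jk}(x_l))^2\Big)^{1/2},$$

$$d_{jk}=\sigma\big(\sigma(r_j)-\sigma(r_k)\big)+\sigma\big(\sigma(-r_j)-\sigma(-r_k)\big),\qquad \Phi(r)=\sum_{(j,k)}\Gamma_{jk}\sqrt{d_{jk}} .$$

Let $\Phi_*$ be the minimum of $\Phi$ over the residual vectors $r_j=y_j-\ell(x_j)$ of median lines. These vectors form a compact set.

**Definition 2.** A gap $[x_j,x_{j+1}]$ is *flanked* if every median line misses a data point of index less than $j$ and a data point of index greater than $j+1$.

Every gap in $[x_4,x_{n-3}]$ is flanked if neither the first three nor the last three data points are collinear.

**Theorem 2.** *Consider interpolating three-layer networks with given hidden widths, both at least $2n$. As $\lambda\to0$,*

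$$\inf_\theta\big(R(\theta)+\lambda\|\theta\|^2\big)=R_0+2\Phi_*\sqrt\lambda+o(\sqrt\lambda).$$

*If $\theta_\lambda$ comes within $\lambda$ of this infimum, then $f_{\theta_\lambda}\to s$ uniformly on every flanked gap.*

## 3 Intuition for the selection of the spline

### 3.1 Preliminaries and Notation

For two layers,

$$R(\theta)=\sum_i\sum_j\Big(\sigma(a_ix_j+b_i)^2+c_i^2w_j\mathbb 1[a_ix_j+b_i>0]\Big).\tag{2}$$

Define

$$g_+(t)=\Big(\sum_{x_j>t}w_j\Big)^{1/2}\Big(\sum_{x_j>t}(x_j-t)^2\Big)^{1/2}.$$

Define $g_-$ in the same way with $x_j<t$, and let $g=\min(g_+,g_-)$.

Consider a unit with its kink at $t$, where the slope jumps by $\mu=c_i|a_i|$. By the AM–GM inequality, it contributes at least $2|\mu|g_\pm(t)$ to (2), according to the side on which it is active. Equality holds when the two terms of (2) have equal sums over $j$, and we then call the unit *balanced*. If $F$ is continuous and piecewise linear with slope jumps $\mu(t)$, we set

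$$\operatorname{cost}(F)=2\sum_{t\in(x_1,x_n)}|\mu(t)|\,g(t).\tag{3}$$

For three layers, write $u(x)=\sigma(ax+b)$ and $P(x)=Wu(x)+b'$. Let $W_i$ be the $i$th column of $W$, and let

$$v_j=\sigma(P(x_j)),\qquad \delta_j=c\odot\mathbb 1[P(x_j)>0].$$

The gradients with respect to $c$, $b'$, $W$ and $(a,b)$ give, in that order,

$$R(\theta)=\sum_j\Big(\|v_j\|^2+\|\delta_j\|^2+\|\delta_j\|^2\|u(x_j)\|^2+w_j\sum_{i:\,u_i(x_j)>0}\langle\delta_j,W_i\rangle^2\Big).\tag{4}$$

An interpolant satisfies $\langle\delta_j,v_j\rangle=y_j-\ell(x_j)$, and so

$$\sum_j\big(\|v_j\|^2+\|\delta_j\|^2\big)\ \ge\ 2\sum_j|y_j-\ell(x_j)|\ \ge\ R_0 .\tag{5}$$

### 3.2 Two layers: a jump against a curvature

A kink inside a gap can be split into two kinks at the endpoints without changing the fit. Two effects decide whether this pays.

Inside the gap, $g_+$ and $g_-$ are convex, which discourages splitting. The same kind of convexity produces the spikes of weight decay. For a side with $k$ evenly spread points, the relative loss is of order $1/k^2$.

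When a kink reaches the nearest active point, however, that point stops contributing $c_i^2w_j$. This is a relative gain of order $1/k$, so splitting wins. The gain comes from a discontinuity of $R$, and cannot be seen by differentiating $R$ at a fixed activation pattern. For $k$ points spread evenly over a unit interval, (1) fails only when the gap has length of order $k^{-1/2}$ or more.

### 3.3 Three layers: the first layer becomes a set of gates

The bound (5) is nearly attained when each second-layer unit outputs just its bias on a run of consecutive inputs, and is switched off elsewhere by first-layer units. These gates receive no gradient, because they are active only where the unit they control is off.

The regularizer shrinks the gates, while weight decay shrinks their outgoing weights. The best compromise is the gentlest gate that works: it starts at one input and finishes switching the unit off exactly at the next. This is linear interpolation. The work in Appendix B is to show that cancellations between units cannot do better.

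We can now check the example of Section 1.1. The slopes of a three-layer network at two points differ by at most

$$\sum_{h,i}|c_hW_{hi}a_i|\le\|c\|\,\|W\|_F\,\|a\|.$$

Fitting the six points requires a difference of at least $1$. Hence $\|\theta\|^2\ge3$, and equality forces all hidden biases to vanish. The network $\sigma(\sigma(x))$ attains this value, so every minimum-norm interpolant is affine on both half-lines and equals $\sigma(x)$. On the other hand, the line $x/2+1/3$ has total absolute residual $2/3$, while the lines $0$ and $x$ each have $2$. Neither of the latter is a median line, so the middle gap is flanked.

## A Proof of Theorem 1

**Lemma 6.** *The least value of $R$ over two-layer networks computing $F$ on $[x_1,x_n]$ is $\operatorname{cost}(F)$. A flattest interpolant exists.*

*Proof.* The lower bound follows by summing the bound $2|\mu|g(t)$ over units. For equality, use one balanced unit per kink, active on the cheaper side. The two orientations differ by an affine function, which $\ell$ absorbs.

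For existence, first delete the units whose output vanishes on the data. Multiplying a unit's parameters by $\sqrt\rho$ multiplies both its output and its share of $R$ by $\rho$. If more than $n$ units remain, their output vectors on the data are linearly dependent. Rescale along this dependence, in a direction that does not increase $R$, until a unit vanishes. Thus width $n$ suffices.

If a unit is active at only one input, move its kink to the neighboring input while keeping its value at the first. This does not change $R$. Now (2) and the interpolation constraints bound all parameters in terms of $R$ and the data. Since (2) is lower semicontinuous, the minimum is attained. ∎

Fix a gap and one of its sides, with at least two points. Let $G(\tau)$ be the corresponding function $g_\pm$, evaluated in the gap at distance $\tau$ from $x_*$. Then

$$G(0)=\sqrt{S-w_*}\,\|z\|,\qquad G(\tau)=\sqrt S\,\|z+\tau\mathbf 1\|\quad(0<\tau\le\Delta).$$

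Put $\gamma=\|z\|\big(\sqrt S\cos\psi(\Delta)-\sqrt{S-w_*}\big)$. Condition (1) says exactly that $\gamma>0$.

**Lemma 7.** *If $0<\tau'\le\Delta$ and $0<\epsilon<1$, then*

$$G((1-\epsilon)\tau')\ \ge\ \epsilon G(0)+(1-\epsilon)G(\tau')+\epsilon\gamma .$$

*Proof.* We have

$$z+(1-\epsilon)\tau'\mathbf 1=\epsilon z+(1-\epsilon)(z+\tau'\mathbf 1).\tag{6}$$

Projecting onto the direction of $z+\tau'\mathbf 1$ shows that this vector has norm at least

$$\epsilon\|z\|\cos\psi(\tau')+(1-\epsilon)\|z+\tau'\mathbf 1\|.$$

The angle $\psi$ is increasing in its argument, so $\cos\psi(\tau')\ge\cos\psi(\Delta)$. Multiply by $\sqrt S$. ∎

*Proof of Theorem 1.* (a) Some unit has a slope jump $\mu\ne0$ strictly inside the gap. Take the side on which it is active, and let $\tau\in(0,\Delta)$ be the distance from its kink to $x_*$. If the unit is not balanced, a small rescaling $(a_i,b_i,c_i)\mapsto(\rho a_i,\rho b_i,c_i/\rho)$ decreases $R$. Otherwise its share of $R$ is $2|\mu|G(\tau)$.

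For small $\epsilon>0$, move the kink to distance $\tau'=\tau/(1-\epsilon)<\Delta$ and change its jump to $(1-\epsilon)\mu$. Give the unused unit the same orientation, with a kink at $x_*$ and jump $\epsilon\mu$. Balance both units. The parameters change by $O(\sqrt\epsilon)$.

By (6), the values on the data are unchanged. By Lemma 7, $R$ decreases by at least $2|\mu|\epsilon\gamma>0$. The last assertion of (a) follows because an unused unit can be added to any network.

(b) Here $z=\Delta\cdot(0,1,\dots,k-1)$, and the left side of (1) equals $3/(4k^2-1)$. The weights lie in $[1,2]$, so $w_*/S\ge1/(2k-1)$. This is larger whenever $k\ge2$.

(c) Up to a common factor, which does not affect $\psi(\Delta)$, the gap lengths are i.i.d. standard exponentials. We measure lengths in these units.

Consider a side with $k\ge2$ points. Except with probability $e^{-\Omega(k)}$, the $\lceil k/2\rceil$ gaps within it that are nearest to $x_*$ have total length at least $k/4$. In that case at least $\lfloor k/2\rfloor\ge k/3$ entries of $z$ are at least $k/4$, so

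$$\sin^2\psi(\Delta)\le\frac{k\Delta^2}{\|z\|^2}\le\frac{48\Delta^2}{k^2}.$$

Since $w_*/S\ge1/(2k)$, condition (1) then holds unless $\Delta\ge\sqrt{k/96}$. This event has probability $e^{-\sqrt{k/96}}$. There are at most two sides of each size, and summing over $k\ge K$ finishes the proof. ∎

We will also need a quantitative form. To *straighten* $F$ on a gap is to replace it there by its chord.

**Lemma 8.** *There is a $\kappa>0$, depending only on the inputs, such that straightening $F$ on a narrow gap lowers its cost by at least $\kappa$ times the maximum of $|F-\text{chord}|$ on that gap. Straightening on the first or last gap does not increase the cost.*

*Proof.* Straightening on $[x_j,x_{j+1}]$ distributes each interior jump $\mu(t)$ between the endpoints, in proportion to the barycentric coordinates of $t$. The cost therefore falls by at least $2\sum_t|\mu(t)|(g(t)-\bar g(t))$, where $\bar g$ is the chord of $g$. Comparing each kink with its own chord also gives

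$$\max|F-\text{chord}|\le\sum_{t\in(x_j,x_{j+1})}|\mu(t)|\min(t-x_j,\,x_{j+1}-t).\tag{7}$$

On a narrow gap, apply Lemma 7 with $\tau'=\Delta$ to both sides. Each of $g_\pm$ exceeds its own chord, and hence $\bar g$, by at least a positive constant times $\min(t-x_j,x_{j+1}-t)$. Together with (7), this proves the first claim.

On the first gap, $g_-$ is affine, so $g_-\ge\bar g$. Also $g_+$ is nonincreasing and $g(x_1)=0$, so $g_+(t)\ge g(x_2)\ge\bar g(t)$. The last gap is symmetric. ∎

**Sharpness of (1).** Suppose that a side satisfies the reverse strict inequality, so that $\gamma<0$, and that it is the cheaper side at both endpoints of the gap. Differentiating the norm of (6) gives

$$G((1-\epsilon)\Delta)=\epsilon G(0)+(1-\epsilon)G(\Delta)+\epsilon\gamma+O(\epsilon^2).$$

Hence $g(t)<\bar g(t)$ for some $t$ in the gap. For the labels $y_l=\sigma(x_l-t)$, the spline costs $2\bar g(t)$ and the function $\sigma(x-t)$ costs $2g(t)$. So the spline is not flattest.

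## B Proof of Theorem 2

### B.1 The construction, and the proof of Proposition 5

Let $\ell$ be a median line whose residual vector $r$ has $\Phi(r)=\Phi_*$. For each $t>0$, split $\{l:r_l>t\}$ and $\{l:r_l<-t\}$ into maximal runs of consecutive indices. Let $h_J$ be the measure of the set of $t$ for which $J$ is such a run. A run is determined by any index minimizing $|r_l|$ on it, so there are at most $n$ runs. By construction,

$$\sum_{J\ni l}h_J=|r_l|,\qquad \sum_{J\ni j,\ J\not\ni k}h_J=d_{jk}\quad(|j-k|=1).$$

The first layer has a unit $u_{jk}=\epsilon_{jk}\,\sigma(\phi_{jk})$ for each ordered adjacent pair, where $\epsilon_{jk}>0$. The second layer has a unit for each run $J=\{j,\dots,j'\}$, with preactivation

$$P_J=\sqrt{h_J}\,\big(1-\sigma(\phi_{j,j-1})-\sigma(\phi_{j',j'+1})\big).$$

Terms with an index outside $\{1,\dots,n\}$ are omitted. The output weight of this unit is $\pm\sqrt{h_J}$, with the sign of $r$ on $J$.

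On $[x_1,x_n]$, the function $\sigma(P_J)$ is $\sqrt{h_J}$ times the linear spline of the indicator of $J$. The network therefore computes $s$, and $\|v_l\|^2=\|\delta_l\|^2=|r_l|$. At an input where $u_{jk}$ is positive, every unit it feeds is inactive. So the last term of (4) vanishes, and

$$R=R_0+\sum_{(j,k)}\epsilon_{jk}^2\Gamma_{jk}^2,\qquad \|W\|_F^2=\sum_{(j,k)}\frac{d_{jk}}{\epsilon_{jk}^2}.$$

Take $\epsilon_{jk}^2=t_{jk}\sqrt\lambda$ with $t_{jk}>0$ fixed. All parameters other than $W$ stay bounded, so the objective is

$$R_0+\sqrt\lambda\sum_{(j,k)}\big(t_{jk}\Gamma_{jk}^2+d_{jk}/t_{jk}\big)+O(\lambda).$$

Taking the infimum over the $t_{jk}$ gives

$$\inf_\theta\big(R+\lambda\|\theta\|^2\big)\le R_0+(2\Phi_*+o(1))\sqrt\lambda.\tag{8}$$

*Proof of Proposition 5.* The bound (5), applied to the last hidden layer, gives $R\ge R_0$ at any depth. We show that $R_0$ is the infimum for every $F$.

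To the network above, add two second-layer units with preactivations $\pm(F-s)$ and output weights $\pm1$. Feed them by new first-layer units scaled by $\epsilon$, and put every $\epsilon_{jk}=\epsilon$. The network now computes $F$ on $[x_1,x_n]$. The two new second-layer units are inactive on the data, so $R=R_0+O(\epsilon^2)$. For collinear data there are no runs, and $R=0$ exactly.

For greater depth, prepend layers that carry $\sigma(x)$ and $\sigma(-x)$. The gradient with respect to the preactivations of $u$ is zero on the data, so these layers contribute nothing to $R$. ∎

### B.2 The lower bound and its equality case

Take any sequence $\lambda\to0$ and networks $\theta_\lambda$ as in Theorem 2. It suffices to prove both conclusions along a subsequence, and we pass to subsequences freely.

**Step 1: The leading order.** By (5) and (8), the residual vectors of the affine parts $\ell$ are bounded. We may assume that they converge to the residual vector $r$ of a median line. From now on, $\Gamma_{jk}$ and $d_{jk}$ refer to this $r$.

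The slack in (5) tends to zero. Hence

$$\|v_j\mp\delta_j\|\to0,\qquad \|v_j\|^2\to|r_j|,\qquad\|\delta_j\|^2\to|r_j|,\tag{9}$$

with the upper sign if $r_j\ge0$ and the lower sign otherwise. The last two terms of (4), and the penalty $\lambda\|W\|_F^2$, are all $O(\sqrt\lambda)$.

If $r=0$, then $\Phi_*=0$ and no gap is flanked, so (5) and (8) finish the proof. Otherwise let $p$ and $q$ be the first and last indices where $r$ is nonzero. The third term of (4) bounds $u(x_p)$ and $u(x_q)$, and each $u_i$ is monotone. Therefore

$$\|W\|_F=O(\lambda^{-1/4}),\qquad\sup_{[x_p,x_q]}\|u\|=O(\lambda^{1/4}).\tag{10}$$

Only pairs with $j,k\in[p,q]$ contribute to $\Phi(r)$, since every other pair has $d_{jk}=0$ or $\Gamma_{jk}=0$. We consider only these pairs. Each of them has $\Gamma_{jk}>0$.

**Step 2: Each drop needs its own gates.** Define

$$I_{jk}=\{i:\ u_i(x_j)=0<u_i(x_k)\},\qquad Q_{jk}=\sum_{i\in I_{jk}}u_i(x_k)W_i,\qquad e_{jk}=\langle v_j,\sigma(-P(x_k))\rangle\ge0 .$$

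The sets $I_{jk}$ are disjoint, again because each $u_i$ is monotone. The number $e_{jk}$ measures how far the second-layer units active at $x_j$ have passed below zero at $x_k$.

**Lemma 9.** *Along a subsequence, $\|Q_{jk}\|$ converges to a limit $N_{jk}\ge\sqrt{d_{jk}}$. If equality holds, then $e_{jk}\to0$.*

*Proof.* Write $Q=Q_{jk}$. We have $P(x_k)-P(x_j)=Q+E$, where

$$E=\sum_{i:\,u_i(x_j)>0}\big(u_i(x_k)-u_i(x_j)\big)W_i .$$

By (10), $Q$ and $E$ are bounded. The units in $E$ are active at $x_j$, and those in $Q$ are active at $x_k$. So Cauchy–Schwarz and the last term of (4) give $\langle\delta_j,E\rangle\to0$ and $\langle\delta_k,Q\rangle\to0$. By (9), the same holds with $v$ in place of $\delta$.

Now $\langle v_j,P(x_j)\rangle=\|v_j\|^2$ and $\langle v_j,P(x_k)\rangle=\langle v_j,v_k\rangle-e_{jk}$. In particular $e_{jk}$ is bounded. Pass to a subsequence along which $\|Q\|\to N$, $\langle v_j,v_k\rangle\to\omega\ge0$ and $e_{jk}\to e$. With $\alpha=|r_j|$ and $\beta=|r_k|$, we obtain

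$$\langle v_j,Q\rangle\to-(\alpha-\omega+e),\qquad\langle v_k,Q\rangle\to0.\tag{11}$$

The vectors $\delta_j$ and $\delta_k$ are coordinate restrictions of the same vector $c$, so

$$0\le\langle\delta_j,\delta_k\rangle\le\min(\|\delta_j\|^2,\|\delta_k\|^2).$$

By (9), it follows that $\omega\le\min(\alpha,\beta)$, and that $\omega=0$ if $r_jr_k\le0$. There are three cases.

*Case 1: $r_jr_k\le0$.* Here $d_{jk}=\alpha$, and (11) gives $N\sqrt\alpha\ge\alpha+e$. Both claims follow, including when $\alpha=0$.

*Case 2: $r_jr_k>0$ and $\alpha\le\beta$.* Here $d_{jk}=0$. If $N=0$, then (11) gives $(\alpha-\omega)+e=0$, so $e=0$.

*Case 3: $r_jr_k>0$ and $\alpha>\beta$.* Here $d_{jk}=\alpha-\beta$ and $\alpha+\beta-2\omega>0$. Pairing $Q$ with $v_j-v_k$ gives

$$N\sqrt{\alpha+\beta-2\omega}\ \ge\ \alpha-\omega+e .$$

Both claims follow from the identity $(\alpha-\omega)^2=(\alpha-\beta)(\alpha+\beta-2\omega)+(\beta-\omega)^2$. ∎

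**Step 3: A gate is cheapest when it starts at an input.** For functions on the inputs, write

$$\langle F,F'\rangle_\delta=\sum_l\|\delta_l\|^2F(x_l)F'(x_l).$$

By (4), (5) and AM–GM,

$$R+\lambda\|\theta\|^2-R_0\ \ge\ \sum_i\big(\|u_i\|_\delta^2+\lambda\|W_i\|^2\big)\ \ge\ 2\sqrt\lambda\sum_i\|W_i\|\,\|u_i\|_\delta.\tag{12}$$

Let $\phi=\phi_{jk}$. A unit $i\in I_{jk}$ has the form

$$u_i=u_i(x_k)\,\sigma\Big(\frac{\phi-\rho_i}{1-\rho_i}\Big),\qquad 0\le\rho_i<1 .$$

At every input, either $\phi\le0$ or $\phi\ge1$. Hence $u_i\ge u_i(x_k)\big(\sigma(\phi)+\rho_i\,\sigma(\phi-1)\big)$ on the inputs. Pairing with $\sigma(\phi)$ and applying Cauchy–Schwarz gives

$$\|u_i\|_\delta\ge u_i(x_k)\big(\Gamma^\lambda_{jk}+\kappa^\lambda_{jk}\rho_i\big),\qquad \Gamma^\lambda_{jk}=\|\sigma(\phi)\|_\delta,\quad\kappa^\lambda_{jk}=\frac{\langle\sigma(\phi),\sigma(\phi-1)\rangle_\delta}{\Gamma^\lambda_{jk}} .$$

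By (9), $\Gamma^\lambda_{jk}\to\Gamma_{jk}$ and $\kappa^\lambda_{jk}\to\kappa_{jk}\ge0$. Moreover, $\kappa_{jk}>0$ if $r$ is nonzero at some input strictly beyond $x_k$, as seen from $x_j$.

Put $Z_{jk}=\sum_{i\in I_{jk}}\|W_i\|u_i(x_k)\rho_i$. Then (8), (12) and the triangle inequality give

$$\Phi_*+o(1)\ \ge\ \frac{R+\lambda\|\theta\|^2-R_0}{2\sqrt\lambda}\ \ge\ \sum_{(j,k)}\big(\Gamma^\lambda_{jk}\|Q_{jk}\|+\kappa^\lambda_{jk}Z_{jk}\big).$$

By Lemma 9, the sum of the first terms on the right tends to $\sum\Gamma_{jk}N_{jk}\ge\Phi(r)\ge\Phi_*$. This proves the asymptotic formula in Theorem 2. It also forces $N_{jk}=\sqrt{d_{jk}}$ for every pair. Thus

$$e_{jk}\to0\ \text{ for every pair},\qquad Z_{jk}\to0\ \text{ whenever }\kappa_{jk}>0.\tag{13}$$

### B.3 Convergence between the inputs

First, $\|c\|$ is bounded. The output weights of units active at some input have squared sum at most $\sum_j\|\delta_j\|^2=O(1)$. Setting the other output weights to zero changes neither the fit nor $R$. Since $\theta_\lambda$ is within $\lambda$ of the infimum, their squared sum is at most $1$.

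Let $[x_j,x_k]$, with $k=j+1$, be flanked. Then $p<j$ and $k<q$, so both $\kappa_{jk}$ and $\kappa_{kj}$ are positive. On this gap, let $\bar P$ be the chord of $P$, and let $\bar v$ be the chord from $v_j$ to $v_k$.

First-layer units outside $I_{jk}\cup I_{kj}$ are affine on the gap. A unit $i\in I_{jk}$ differs from its chord by at most $u_i(x_k)\rho_i$, and symmetrically for $I_{kj}$. Hence

$$\|P(x)-\bar P(x)\|\le Z_{jk}+Z_{kj}.$$

A coordinate of $\sigma(\bar P)$ differs from the same coordinate of $\bar v$ only if $\bar P$ has endpoint values $m_1>0$ and $-m_2<0$ in that coordinate. The difference is then at most $m_1m_2/(m_1+m_2)\le\sqrt{m_1m_2}$. These products $m_1m_2$ sum to $e_{jk}+e_{kj}$.

Finally, $s=\ell+\langle c,\bar v\rangle$ on the gap, and $\sigma$ is $1$-Lipschitz. Therefore

$$\sup_{[x_j,x_k]}|f_{\theta_\lambda}-s|\le\|c\|\Big(Z_{jk}+Z_{kj}+\sqrt{e_{jk}+e_{kj}}\Big),$$

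which tends to zero by (13). ∎

## C Noisy Labels (Proof of Theorem 3)

We first compute the risk of $s$. The spline is linear in the labels, and the spline of $f^*$ approaches $f^*$ uniformly on $[x_1,x_n]$, in probability. So for this computation we may take $f^*=0$.

Write the gap lengths as $\Delta_j=E_j/(E_0+\dots+E_n)$, with i.i.d. standard exponentials $E_j$. Then

$$\int_{x_1}^{x_n}|s|^p=\frac{1}{E_0+\dots+E_n}\sum_{j=1}^{n-1}E_j\int_0^1|(1-u)\xi_j+u\xi_{j+1}|^p\,du .$$

The law of large numbers, applied separately to odd and even $j$, gives the claimed limit.

It remains to show that $\int_{x_1}^{x_n}|f_n-s|^p\to0$ in probability. Fix $K\ge2$, let $n\ge2K$, and work on the event of Theorem 1(c). There $f_n=s$ on $[x_K,x_{n+1-K}]$.

Let $\mu(t)$ be the slope jumps of $f_n$, and let $D_i$ be the slope jump of $s$ at $x_i$. Replacing $f_n$ by $s$ on $[x_1,x_K]$ gives another interpolant. By Lemma 6 and minimality,

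$$\sum_{x_1<t\le x_K}|\mu(t)|\,g(t)\le\sum_{i=2}^K|D_i|\,g(x_i).$$

We have $g(t)\ge\min(t-x_1,x_n-t)$, so by (7) the left side bounds $|f_n-s|$ on $[x_1,x_K]$. On the right side,

$$g(x_i)\le g_-(x_i)\le\sqrt2\,K(x_K-x_1),\qquad |D_i|\le\frac{4\max_{l\le K+1}|y_l|}{\min_{l\le K}\Delta_l}.$$

Consequently

$$\sup_{[x_1,x_K]}|f_n-s|\le6K^2\max_{l\le K+1}|y_l|\cdot\frac{E_1+\dots+E_{K-1}}{\min(E_1,\dots,E_K)} .$$

For fixed $K$, this is bounded in probability as $n\to\infty$, while $x_K-x_1\to0$ in probability. So the integral over $[x_1,x_K]$ tends to zero in probability on our event. The right end is symmetric. The event fails with probability at most $C_0e^{-c_0\sqrt K}$, and letting $K\to\infty$ completes the proof. ∎

## D Softplus Activations (Proof of Proposition 4)

Let $R_\nu$ denote the analogue of (2) for $\sigma_\nu$. We first show that

$$\limsup_{\nu\to0}R_\nu(\theta_\nu)\le\operatorname{cost}(s).\tag{14}$$

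Take $n-2$ ReLU units with kinks at $x_2,\dots,x_{n-1}$, each active on its cheaper side and with $a_i\ne0$. Together with $1$ and $x$, their values on the inputs form an invertible matrix. Solving for $c$ and $\ell$ gives $s$. By choosing the scales $|a_i|$, we can make $R$ as close to $\operatorname{cost}(s)$ as we wish.

Now move each kink a small distance $\epsilon$ into its active side, replace $\sigma$ by $\sigma_\nu$, and solve again for $c$ and $\ell$. No preactivation of these units vanishes on the data. Hence, as $\nu\to0$ and then $\epsilon\to0$, the regularizer tends to the previous value of $R$. The remaining units, set to zero, add $O(\nu^2)$. This proves (14).

Next, let $\tilde\theta_\nu$ be the ReLU network obtained from $\theta_\nu$ by lowering every bias $b_i$ by $\sqrt\nu$. Since $\sigma\le\sigma_\nu$ and $\sigma_\nu'$ is increasing,

$$R(\tilde\theta_\nu)\le \frac{R_\nu(\theta_\nu)}{\sigma_\nu'(\sqrt\nu)^2}\le\operatorname{cost}(s)+o(1).$$

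For $\nu\le1$ we have

$$|\sigma_\nu(z)-\sigma(z-\sqrt\nu)|\le4\sqrt\nu\,\sigma_\nu'(z).$$

Indeed, for $z\ge0$ the left side is at most $2\sqrt\nu$, and $\sigma_\nu'(z)\ge\frac12$. For $z<0$ it is at most $\nu e^{z/\nu}\le2\nu\sigma_\nu'(z)$.

The function $|c_i|\sigma_\nu'(a_ix+b_i)$ is monotone in $x$, and is at most $\sqrt{R_\nu(\theta_\nu)}$ at $x_1$ and at $x_n$. So the two networks differ by at most $4m\sqrt{\nu R_\nu(\theta_\nu)}=o(1)$ on $[x_1,x_n]$.

Let $\tilde s$ be the linear spline through the values of $f_{\tilde\theta_\nu}$ on the inputs. Then $\tilde s\to s$ uniformly and $\operatorname{cost}(\tilde s)\to\operatorname{cost}(s)$. Straighten $f_{\tilde\theta_\nu}$ on every gap. Lemmas 6 and 8 give

$$\kappa\max_{[x_2,x_{n-1}]}|f_{\tilde\theta_\nu}-\tilde s|\le R(\tilde\theta_\nu)-\operatorname{cost}(\tilde s)\le o(1).$$

Thus $f_{\theta_\nu}\to s$ uniformly on $[x_2,x_{n-1}]$. ∎
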